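# The Sample Complexity of Clustering in Adversarial Online Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial online multi-task reinforcement learning, each of $K$ episodes is played in one of $M$ unknown MDPs with $S$ states and $A$ actions. For $\lambda$-separable tasks with hitting time $\tilde D$, Nguyen and Mehta (2023) cluster the episodes using $\tilde O(\tilde DS^2A/\lambda^2)$ steps of each, and ask for the optimal number. We determine it up to logarithmic factors and show that it depends on the learner's computational resources. For $2\le M\le A$, a number of clustering mistakes polylogarithmic in $K$ takes $\tilde\Theta(\tilde DM/\lambda^2)$ steps per episode for an unrestricted learner, but $\tilde\Theta(\tilde D(M+\sqrt S)/\lambda^2)$ steps for an efficient one. Between these thresholds, the best efficient learners make about $\sqrt K$ mistakes. The gap appears with just two tasks. It is unconditional for learners with bounded memory, and follows from the bipartite planted clique conjecture for learners with bounded time. Making no mistakes takes $\tilde\Theta(\tilde DA(\sqrt S/\lambda^2+S^{2/3}/\lambda^{4/3}))$ steps.

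## 1 Introduction

Most guarantees in reinforcement learning (RL) concern a learner that meets one environment over and over. Many agents instead meet a few recurring environments, in an order they do not control and without being told which is which. A tutoring system, for instance, sees a few types of student, and one type may appear once in a thousand sessions. To reuse its experience with that type, the system must notice when the type returns. The usual approach is to cluster and then learn (Brunskill and Li, 2013): the first $H_0$ steps of each episode are spent matching it with earlier episodes.

Nguyen and Mehta (2023) studied this approach when an adversary orders the tasks and two tasks may differ at only one state-action pair. Their clustering phase estimates the whole MDP afresh and lasts $\tilde O(\tilde DS^2A/\lambda^2)$ steps. After every task has been seen in such a long phase, it can be shortened to $\tilde O(\tilde DSM^2/\lambda^2)$ steps. They showed that the factor $1/\lambda^2$ is necessary, but left a gap in the other parameters.

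Those parameters determine whether recognizing a task is any cheaper than learning it. Existing methods for shorter episodes assume known models or randomly drawn tasks, and their clustering guarantees typically require every task to be frequent. An adversary can make a task as rare as it likes. We therefore ask two questions.

- *How many steps per episode does it take to cluster an adversarial sequence of tasks with few mistakes, or with none?*
- *Can a learner with polynomial time and memory attain this number?*

The table answers the first question for $2\le M\le A$. Here $h=H_0\lambda^2/\tilde D$, and $\alpha>0$ is any constant. The ranges hide logarithms. The mistake counts hide factors polynomial in $S,A,M,\tilde D,1/\lambda$ and $\log K$. All three boundaries are tight.

| Clustering horizon | Unrestricted learners | Efficient learners |
|---|---|---|
| $h\ll M$ | $K$ | $K$ |
| $M\ll h\le\sqrt S$ | $1$ | between $K^{1/2-\alpha}$ and $\sqrt K$ |
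| $h\gg M+\sqrt S$ | at most $1$ | at most $1$ |
| $h\gg A(\sqrt S+(\lambda S)^{2/3})$ | none | none |

Thus $\tilde O(M/\lambda^2)$ samples per episode suffice to recognize the tasks, whatever $S$ and $A$ are. In the worst case, a learner that is given the models needs as many. No long episode is ever required.

The answer to the second question is no. In the second row, a learner that keeps only counts or model estimates cannot discover a task that appears much less often than $\sqrt K$ times. A learner that stores its episodes can, but conjecturally not in polynomial time. The memory barrier also applies to regret (Theorem 7).

### Overview of Techniques

- In Section 3, we hide a rare task in a high-dimensional transition distribution. One episode would suffice to recognize the task if the direction of the change were known, but one episode does not reveal that a change has occurred. An information argument gives the memory bound, and an average-case reduction gives the time bound.
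- In Section 4, we grow a distinguishing set online. A girth argument keeps its size at $O(M)$ instead of $\binom M2$. New elements are found by estimating one transition distribution per episode inside a learned subspace. We extend Laplace's rule of succession to convex families, which makes these estimates accurate in $\chi^2$-divergence. They can then be verified with $\tilde O(\sqrt S/\lambda^2)$ samples. Discarding the verified episodes stops frequent tasks from drowning out rare ones.

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds. Related work is discussed in Appendix A, and complete proofs are in Appendices B and C.

## 2 Problem Setup

An unknown set $\mathcal M$ contains at most $M$ MDPs, called tasks, where $M\ge2$. They share $S$ states, $A$ actions and a known reward function. Task $m$ has transition function $P_m$. In episode $k\le K$, an adversary that sees the past chooses a task $m^k$ and an initial state. We write $P^k=P_{m^k}$.

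Let $\|\cdot\|$ be the $\ell_1$-norm, and put
$$\rho(P,P')=\max_{s,a}\|P(s,a)-P'(s,a)\|,\qquad \chi^2(p\|q)=\sum_x \frac{p(x)^2}{q(x)}-1 .$$
Recall that $\|p-q\|^2\le\chi^2(p\|q)$. We adopt the two conditions under which Nguyen and Mehta (2023) prove their upper bound.

**Assumption 1.** The set $\mathcal M$ is *$\lambda$-separable*: $\rho(P_m,P_{m'})\ge\lambda$ for $m\ne m'$, where $0<\lambda\le1$. Its *hitting time* is at most $\tilde D$: in every task and under every policy, the expected first passage time from any state to any state, including itself, is at most $\tilde D$.

The learner knows $K,M,\lambda$ and $\tilde D$. It acts for $H_0$ steps in episode $k$ and then outputs a label $\ell_k\in[K]$. As in their algorithm, only these steps are used for clustering.

**Definition 2 (Mistakes).** The number of mistakes is
$$\mathrm{Err}=\min_\varphi\big|\{k:\ell_k\ne\varphi(m^k)\}\big|,$$
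where $\varphi$ ranges over injective maps from tasks to integers. A learner has *mistake bound* $N$ if $\mathrm{Err}\le N$ with probability at least $0.9$, for every $\mathcal M$ satisfying Assumption 1 and every adversary.

**Definition 3 (Resources).** A learner has *$b$ bits of memory* if it carries only a $b$-bit string from one episode to the next. It may know $k$ and use fresh randomness. It is *efficient* if its memory and its time per episode are polynomial in $S,A,M,\tilde D,1/\lambda$ and $\log K$.

Our upper bounds hold with probability $1-\delta$. We put $L=C\ln(KMSA/(\lambda\delta))$ for a large absolute constant $C$. The notation $\tilde O$ hides powers of $L$, and $\mathrm{poly}$ denotes a polynomial in $S,A,M,1/\lambda$ and $L$. We ignore rounding errors in real arithmetic.

### 2.1 The assumption on the hitting time

The upper bounds use the hitting time only to convert samples into steps.

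**Lemma 4.** Except with probability $e^{-L}$, any $n$ adaptive requests for a sample from a state-action pair can be served in $O(\tilde D(n+L))$ steps. Except with probability $Se^{-L}$, one can collect $n$ samples from every pair in $O(\tilde D(An+L))$ steps.

**Proof.** By Markov's inequality, in each window of $\lceil2\tilde D\rceil+1$ steps the learner acts at a given state with conditional probability at least $1/2$. By Hoeffding's inequality, $\lceil 8(n+L)\rceil$ windows contain $n$ successes except with probability $e^{-L}$. For the second claim, cycle through the actions at each state and take a union bound over states. ∎

## 3 Statistical and Computational Lower Bounds

In the clustering lower bounds, $S\ge3$, $\lambda\le1/2$ and $\tilde D\ge4S$. The last condition is mild, since some state always has mean return time at least $S$.

A *hub MDP* has one hub and $S-1$ leaves, and starts at a leaf. From a leaf, every action leads to the hub with probability $\gamma=2/\tilde D$, and otherwise to a uniform leaf. From the hub, action $a$ leads to a leaf drawn from a distribution $p^a$. The hub is hit in at most $1+\tilde D/2$ expected steps, and each leaf in at most $4S$. Hence the hitting time is at most $\tilde D$.

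Let $d=\lfloor(S-1)/2\rfloor$ and identify $2d$ of the leaves with $[d]\times\{\pm1\}$. For $\theta\in[-1,1]^d$, define
$$p_\theta(i,\sigma)=\frac{1+\sigma\theta_i}{2d},\qquad\text{so that}\qquad\|p_\theta-p_0\|=\frac1d\sum_i|\theta_i| .$$

We begin with two bounds for all learners. The first adapts the biased-coin argument of Nguyen and Mehta (2023), and the second comes from closeness testing.

**Lemma 5.**

(a) Let $M'=\min\{M,A\}\ge2$ and $H_0\le\tilde DM'/(64\lambda^2)$. Some adversary forces $\mathrm{Err}\ge K/4$ with probability at least $1-(K+1)^{M'}e^{-K/32}$.

(b) For $K\ge2$, mistake bound $0$ requires $H_0=\Omega\big(\tilde DA(\sqrt S/\lambda^2+S^{2/3}/\lambda^{4/3})\big)$.

The next result shows that bounded memory creates a third threshold. It uses two tasks and one action.

**Theorem 6 (Memory).** For every $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. If $H_0\le\tilde D\sqrt S/\lambda^2$ and a learner with $b$ bits of memory has mistake bound $N$, then
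$$N+1\ \ge\ c_\alpha\left(\frac K{b+\log_2(2K)}\right)^{1/2-\alpha}.$$

**Proof (Sketch).** The common task uses $p_0$ at the hub, and the rare task uses $p_\theta$ for a random $\theta\in\{\pm\lambda\}^d$. Split the episodes into $R$ blocks and hide one rare episode in each. At the end of a block, the memory holds about $bR/K$ bits about a typical episode of the block. For this horizon, a rare episode averaged over $\theta$ looks much like a common one. The total effect of the rare episodes, in squared Hellinger distance, is therefore about $R^2b/K$. ∎

The same mechanism separates the regret of the two kinds of learner. Regret is the total loss in value relative to the optimal policy of each episode's task. Here learners use whole episodes and need not cluster.

**Theorem 7 (Regret).** Let $d\ge25$, $n=\lfloor\sqrt d\rfloor$ and $K\le2^{n/2-1}$. There is a family of $1$-separable pairs of communicating MDPs, with $d+2$ states, two actions, horizon $2n+1$ and a fixed initial state, such that:

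(a) one learner has expected regret $O(d^{5/2})$ on every pair and every task sequence;

(b) for each $\alpha\in(0,1/2)$, every learner with $b\ge1$ bits of memory has expected regret at least $\frac n5\lfloor c_\alpha(K/b)^{1/2-\alpha}\rfloor$ on some pair and task sequence.

For learners that may store everything, we use the bipartite planted clique conjecture (Brennan and Bresler, 2020). We need the following unbalanced case.

**Conjecture 8.** Fix an integer $C'\ge1$ and $\beta\in(0,1/2)$, and let $K=d^{C'}$. Consider a uniform $K\times d$ binary matrix, and the same matrix with a random $\lceil K^{1/2-\beta}\rceil\times\lceil d^{1/2-\beta}\rceil$ submatrix set to ones. No randomized polynomial-time test succeeds with probability $3/4$ in both cases for all large $d$.

**Theorem 9 (Time).** Assume Conjecture 8. For all constants $\alpha\in(0,1/2)$ and $c>0$ there is $C'$ with the following property. No learner with total running time polynomial in $K,S,\tilde D$ and $1/\lambda$ has mistake bound
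$$(S\tilde D/\lambda)^cK^{1/2-\alpha}\qquad\text{at horizon}\qquad H_0=\lfloor\tilde DS^{1/2-\alpha}/\lambda^2\rfloor$$
on all instances with $M=2$, $A=1$, $S$ large and $K\le S^{C'}$.

**Proof (Sketch).** Each row of the matrix becomes one episode. We make the entries Gaussian, spread the planted signal over all columns by a rotation, and take signs. Planted rows then give samples from some $p_\theta$, and the other rows give samples from $p_0$. ∎

**Remark 10.** The instances in Theorem 9 have $\lambda$ slightly below $S^{-1/4}$. Theorem 6 holds for every $\lambda\le1/2$ and needs no conjecture.

## 4 Upper Bounds

Our learner has two parts. The first estimates a single transition distribution of the current task from far fewer than $S/\lambda^2$ samples. The second uses one such estimate per episode to build a distinguishing set and assign labels. Throughout, $\varepsilon=\lambda/80$.

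### 4.1 The Estimation Algorithm

Each pair $(s,a)$ has its own *estimator*, which is called at most once per episode. It draws fresh samples from $p=P^k(s,a)$ and returns a distribution $q$. The call *fails* if $\|q-p\|>\varepsilon$. The estimator is not told the task.

Let $\mathcal C$ be a compact convex set of distributions. The *Laplace estimate over $\mathcal C$* is the posterior mean under the uniform prior on $\mathcal C$:
$$q(x)=\frac{Z(x_1,\dots,x_n,x)}{Z(x_1,\dots,x_n)},\qquad Z(x_1,\dots,x_n)=\int_{\mathcal C}\prod_{i=1}^n\nu(x_i)\,d\nu .$$

**Lemma 11.** If $\mathcal C$ has dimension $r$ and $x_1,\dots,x_n$ are drawn independently from $p\in\mathcal C$, then $\mathbb E\,\chi^2(p\|q)\le r/(n+1)$.

Accuracy in $\chi^2$ matters because it can be verified cheaply.

**Fact 12** (Acharya et al., 2015; Daskalakis et al., 2018). There are a constant $c_0\in(0,1/9]$ and a polynomial-time test with the following property. Given $q$ and $O(\sqrt S/\varepsilon^2)$ samples from $p$, it accepts if $\chi^2(p\|q)\le c_0\varepsilon^2$ and rejects if $\|p-q\|>\varepsilon$, each with probability at least $2/3$.

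We repeat the test $O(L)$ times to reduce its error to $e^{-L}$. Put $\zeta=c_0\varepsilon^2/32$ and $n_1=\lceil M/\zeta\rceil$.

> **Algorithm 1: Subspace estimator, with or without a filter**
>
> Keep an $S\times S$ matrix $\hat\Sigma$, initially zero. To *record* a call, draw two fresh samples $X,Y$ and add $(e_Xe_Y^\top+e_Ye_X^\top)/2$ to $\hat\Sigma$. On each call:
>
> 1. Let $U$ be the span of the top $\min\{M,S\}$ eigenvectors of $\hat\Sigma$. Let $\mathcal C$ be the set of distributions in $U+\mathbb R\mathbf 1$.
> 2. Compute $\lceil8L\rceil$ candidates. Each is a Laplace estimate over $\mathcal C$ from $n_1$ fresh samples, evaluated as in Appendix C.
> 3. *Without the filter:* record the call. Return a candidate within $2\varepsilon/3$ of more than half of the candidates, or anything if there is none.
> 4. *With the filter:* test all candidates by Fact 12 on one fresh sample set. If one is accepted, return it and do not record. Otherwise record the call and return anything.

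**Lemma 13.** Each of the following holds with probability at least $1-\delta/(4SA)$, for any adaptive sequence of at most $K$ calls.

(a) There is an estimator that uses $O(L/\varepsilon^2)$ samples per call and fails at most $2M^2S$ times.

(b) Algorithm 1 without the filter uses $O(ML/\varepsilon^2)$ samples per call and fails $O(M^3S^3\sqrt{KL}/\varepsilon^4)$ times.

(c) Algorithm 1 with the filter uses $O((M+\sqrt S)L/\varepsilon^2)$ samples per call and fails $O(M^6S^6L/\varepsilon^8)$ times.

The estimator in (a) searches over subsets of past calls. In (b) and (c), the noise after $t$ recorded calls is of order $\sqrt t$. A task is therefore close to $U$ once it has been recorded $\mathrm{poly}\cdot\sqrt t$ times. With the filter, such a task is no longer recorded. This gives $t\le\mathrm{poly}\cdot\sqrt t$, which removes the factor $\sqrt K$.

### 4.2 The Clustering Algorithm

A *test* is a triple $(s,a,B)$, where $B$ is a set of states. Its value on task $m$ is $P_m(B\mid s,a)$, and measuring it takes a number of samples independent of $S$. The learner adds a test when two episodes agree on the current tests but differ elsewhere. The next lemma limits how often this can happen. Let $g=2\lceil\log_2M\rceil$.

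**Lemma 14.** Let $d_1,\dots,d_t$ be pseudometrics on $[M]$, and let $\tau>0$. Suppose that pairs $(u_j,v_j)$ satisfy $d_j(u_j,v_j)>g\tau$, and $d_i(u_j,v_j)\le\tau$ for all $i<j$. Then $t<2M$.

Let $E$ be the bound from Lemma 13 on the total number of failed calls of all $SA$ estimators. Set
$$\eta=\frac{\varepsilon}{6g},\qquad V=(2E+2M+1)(MSA+1)+E,\qquad N_0=\lceil8SA(V+L)\rceil .$$

> **Algorithm 2: Online clustering**
>
> Keep a list $\Gamma$ of tests, a collection of groups, and a list $\mathcal W$ of models with counters. All start empty. Each group has a table with one slot per state-action pair. In episode $k$:
>
> 1. **Measure.** Estimate each test in $\Gamma$ from $\lceil L/\eta^2\rceil$ samples. Call the resulting vector the *signature*.
> 2. **Group.** Join the first group whose founder's signature is within $2\eta$ in every coordinate. If there is none, found a group with an empty table. Let $\hat P^k$ be a copy of the group's table.
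> 3. **Probe.** Draw $(s,a)$ uniformly and call its estimator to get $q$. If the slot $(s,a)$ is empty, store $q$ there. If it holds $q'$ with $\|q-q'\|>4\varepsilon$, declare a *conflict*: append $(s,a,\{x:q(x)>q'(x)\})$ to $\Gamma$ and delete all groups. If now $|\Gamma|=4M$, reset $\Gamma$ to empty.
> 4. **Count.** If $\hat P^k$ has no empty slot, increment the counter of each entry of $\mathcal W$ within $\rho$-distance $10\varepsilon$ of it. If no entry is that close, append $\hat P^k$ with probability $1/N_0$, with counter $0$. An entry becomes *trusted* when its counter exceeds $N_0$.
> 5. **Label.** Among trusted entries within $\lambda/2$ of $\hat P^k$, output the position of the one trusted first, breaking ties by position. If there is none, or $\hat P^k$ has an empty slot, output $1$.

**Lemma 15.** Except with probability $\delta/4$, if at most $E$ calls fail, then Algorithm 2 has $\mathrm{Err}=\tilde O\big(M^2S^2A^2(M+E)\big)$.

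We can now state the main upper bound.

**Theorem 16.** Under Assumption 1, each of the following is achieved with probability at least $1-\delta$ against every adversary.

(a) An unrestricted learner has $\mathrm{Err}\le\mathrm{poly}$ with $H_0=\tilde O(\tilde D\min\{M,A\}/\lambda^2)$.

(b) An efficient learner has $\mathrm{Err}\le\mathrm{poly}\cdot\sqrt K$ with $H_0=\tilde O(\tilde DM/\lambda^2)$.

(c) An efficient learner has $\mathrm{Err}\le\mathrm{poly}$ with $H_0=\tilde O(\tilde D(M+\sqrt S)/\lambda^2)$.

(d) An efficient learner has $\mathrm{Err}=0$ with $H_0=\tilde O\big(\tilde DA(\sqrt S/\lambda^2+S^{2/3}/\lambda^{4/3})\big)$.

Lemma 5 matches the horizon in (d), and in (a) when $A\ge2$. For $M\le A$, Lemma 5(a) and Theorem 6 match the horizons in (b) and (c). Theorem 6 also shows that the exponent $1/2$ in (b) is optimal when $H_0\le\tilde D\sqrt S/\lambda^2$.

**Remark 17.** Separability is used only to turn tables into labels. For any $M$ tasks with hitting time $\tilde D$ and any $\varepsilon\le1/80$, the proof gives $\rho(\hat P^k,P^k)\le5\varepsilon$ in all but $N_0$ episodes. The learner thus recovers the entire current model while requesting samples from only $O(M)$ state-action pairs.

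## 5 Conclusion

We determined how long an episode must be for an adversarial sequence of separable tasks to be clustered. There are three thresholds: one for few mistakes, one for few mistakes with bounded resources, and one for no mistakes. The gap between the first two is caused by rare tasks.

We have not optimized the polynomial factors in the mistake bounds. The efficient threshold is tight for $M\le A$ and remains open when $M$ is much larger than $A+\sqrt S$. We also do not know whether Theorem 9 follows from the ordinary planted clique conjecture.

## Appendix A. Related Work

**Multi-task RL and latent MDPs.** Chen et al. (2022a) and Mutti and Tamar (2024) identify a task among known separated models. Kwon et al. (2021) and Chen et al. (2024) treat unknown models drawn at random. The latter find the horizon threshold when tasks differ at every state-action pair. For separated latent bandits with random tasks, Kwon et al. (2022) show that horizon $\tilde O(M^2/\lambda^2)$ suffices. Theorem 16 allows unknown models, a single distinguishing pair, and arbitrary task order and frequencies.

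**Learning mixtures.** Estimating the span of the components from second moments is standard (Vempala and Wang, 2004; Kong et al., 2020). Kausik et al. (2023) use it to cluster offline MDP trajectories. Lemma 13(a) is in the spirit of learning from untrusted batches (Qiao and Valiant, 2018). For the full simplex, Lemma 11 is the known bound for the add-one estimator (Kamath et al., 2015). Our proof differentiates the shrinking argument of Blum and Kalai (1999). Lemma 14 adapts the girth argument for greedy spanners (Althöfer et al., 1993).

**Computational barriers.** Even et al. (2024) give low-degree evidence for a gap in Gaussian clustering with many clusters. Chen et al. (2022b) prove memory lower bounds for supervised continual learning. Theorem 6 builds on the Hellinger method of Jayram (2009) and Braverman et al. (2016). It is closest to streaming bounds for the needle problem (Lovett and Zhang, 2023) and for planted structures (Garg et al., 2026), where one also compares the averaged planted law with the null law. The Gaussianization and cloning steps in Theorem 9 come from Ma and Wu (2015) and Brennan et al. (2018).

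## Appendix B. Proofs of the lower bounds

### Proof of Lemma 5

**(a)** In task $j\in[M']$, let action $j$ have hub distribution $p_{\lambda\mathbf 1}$ and all other actions have $p_0$. These tasks are $\lambda$-separable. Draw them independently and uniformly.

Fix the past. Let $\mathbb Q_j$ be the law of the next episode and its label in task $j$, and $\mathbb Q_0$ the law when all actions use $p_0$. We have $\mathrm{KL}(p_0\|p_{\lambda\mathbf 1})=-\frac12\ln(1-\lambda^2)\le\lambda^2$, and the hub is visited at most $\gamma H_0$ times in expectation. Hence
$$\sum_j\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le\gamma H_0\lambda^2\le M'/32 .$$
For a fixed injective $\varphi$, the inequalities of Pinsker and Jensen give
$$\frac1{M'}\sum_j\mathbb Q_j(\ell_k=\varphi(j))\le\frac1{M'}+\frac18\le\frac58 .$$
By Azuma–Hoeffding, fewer than $K/4$ labels disagree with $\varphi$ with probability at most $e^{-K/32}$. All values of $\varphi$ outside $[K]$ are equivalent, so a union bound over $(K+1)^{M'}$ maps finishes the proof.

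**(b)** Chan et al. (2014) show that distinguishing $p=q$ from $\|p-q\|\ge\lambda$ on $\Theta(S)$ points, with error at most $1/3$, takes
$$n_c=\Theta\big(\sqrt S/\lambda^2+S^{2/3}/\lambda^{4/3}\big)$$
samples from each distribution. Their test runs in polynomial time.

Suppose a learner has mistake bound $0$ and $n=\lfloor20\gamma H_0/A\rfloor<n_c$. By the minimax theorem, there is a prior on instances $(p,q)$ on which every $n$-sample test errs with probability at least $1/3$. Let $\mu_0$ be the law of $p$ under this prior given $p=q$.

We build a better test. Choose an action $a^*$ uniformly, and simulate the first two episodes on hub MDPs. Action $a^*$ uses $p$ in the first episode and $q$ in the second. Every other action uses its own independent draw from $\mu_0$ in both. Answer "equal" exactly when $a^*$ is used at the hub at most $n$ times in total and the two labels agree.

If $\|p-q\|\ge\lambda$, the error is at most $0.1$. If $p=q$, the actions are exchangeable, so $a^*$ is used at most $2\gamma H_0/A$ times in expectation. By Markov's inequality the error is then at most $0.1+0.1$. This is a contradiction, so $20\gamma H_0/A\ge n_c$. ∎

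### Two lemmas for the memory bounds

Write $\mathrm{hel}(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. This function is convex, and $\frac12\mathrm{TV}^2\le\mathrm{hel}\le\mathrm{KL}$.

**Lemma 18.** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence of discrete variables. Let $X$ be the sum, along the sequence, of $\mathrm{hel}$ between the two conditional laws of the next term. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac1{10}+200\,\mathbb E_{\mathbb P}X$.

**Proof.** Stop just before the first step that would take the running sum above $1/200$. Backward induction, using $(1-u)(1-v)\ge1-u-v$, shows that the stopped laws have $\mathrm{hel}\le1/200$. Their total variation distance is thus at most $1/10$. For any event $F$, it follows that $\mathbb P(F)\le\mathbb Q(F)+\frac1{10}+\mathbb P(X>1/200)$. Apply Markov's inequality. ∎

A *tape* consists of $T$ independent symbols. Each is blank with probability $1-\gamma$ and is otherwise drawn from $p_\theta$. Let $Q_\theta$ be the law of a tape.

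Consider an algorithm that reads $K$ tapes and keeps $b\ge1$ bits between them. Form $R$ consecutive blocks of $J=\lfloor K/R\rfloor$ tapes, and let $W_j$ be the memory after block $j$. Let $\mathbb P_0$ be the law of $(W_0,\dots,W_R)$ when all tapes have law $Q_0$. Let $\mathbb P_\theta$ be its law when, independently in each block, one uniformly chosen tape has law $Q_\theta$ instead.

**Lemma 19.** For every $\alpha\in(0,1/2)$ there is $c_\alpha\in(0,1/2]$ with the following property. Let $\theta$ be uniform on $\{\pm\lambda\}^d$, with $\lambda\le1$. If $\gamma T\lambda^2\le4\sqrt d$ and $1\le R\le c_\alpha(K/b)^{1/2-\alpha}$, then $\mathbb E_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/5$.

**Proof.** Fix an integer $t\ge\max\{2,1/(2\alpha)\}$ and let $\bar Q=\mathbb E_\theta Q_\theta$. For independent copies $\theta^1,\dots,\theta^t$ of $\theta$, put
$$G_i=\frac12\sum_{\sigma=\pm1}\prod_{j=1}^t(1+\sigma\theta^j_i)-1=\sum_{\substack{\emptyset\ne I\subseteq[t]\\|I|\text{ even}}}\ \prod_{j\in I}\theta_i^j .$$
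The $G_i$ are independent and centered, with $|G_i|\le2^t\lambda^2$. Hoeffding's lemma gives
$$\mathbb E_{Q_0}\Big(\frac{d\bar Q}{dQ_0}\Big)^t=\mathbb E\Big(1+\frac\gamma d\sum_iG_i\Big)^T\le\mathbb E\exp\Big(\frac{\gamma T}d\sum_iG_i\Big)\le e^{8\cdot4^t}.$$
By Hölder's inequality, every $f$ with values in $[0,1]$ satisfies
$$\mathbb E_{\bar Q}f\le C_t(\mathbb E_{Q_0}f)^{1-1/t},\tag{1}$$
where $C_t$ depends only on $t$.

The sequence $(W_j)$ is Markov under both laws. Fix a block $j$ and a value of $W_{j-1}$, and let $Y_1,\dots,Y_J$ be the tapes of the block. Under the null, let $\nu$ be the law of $W_j$, and $\nu_{i,y}$ its law given $Y_i=y$. Put
$$f(y)=\frac1J\sum_{i=1}^J\mathrm{hel}(\nu_{i,y},\nu).$$
The tapes are independent, so
$$\mathbb E_{Q_0}f\le\frac1J\sum_iI(Y_i;W_j)\le\frac bJ\le\frac{2Rb}K .$$

Under $\mathbb P_\theta$, the conditional law of $W_j$ is $\frac1J\sum_i\mathbb E_{y\sim Q_\theta}\nu_{i,y}$. By convexity, its $\mathrm{hel}$-distance from $\nu$ is at most $\mathbb E_{Q_\theta}f$. Neither $f$ nor the null law of $W_{j-1}$ depends on $\theta$. We may therefore average over $\theta$ and apply (1). The variable $X$ of Lemma 18 satisfies
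$$\mathbb E_\theta\mathbb E_{\mathbb P_0}X\le RC_t(2Rb/K)^{1-1/t}\le2C_tR^2(b/K)^{1-2\alpha}\le2C_tc_\alpha^2 .$$
Choose $c_\alpha$ so that this is at most $1/2000$, and apply Lemma 18. ∎

### Proof of Theorem 6

Consider the hub MDP in which every action uses $p_\theta$. An episode can be simulated from a tape of length $T=H_0$. At a leaf, read the next symbol. If it is blank, move to a uniform leaf. Otherwise move to the hub and then to the leaf that the symbol names. Since $d\ge S/4$, we have $\gamma T\lambda^2\le2\sqrt S\le4\sqrt d$.

Enlarge the learner's memory to $b'=b+O(\log(2K))$ bits, so that it also holds the last label and the number of label changes between consecutive episodes. Put $R=3N+1$. Suppose that $R\le c_\alpha(K/b')^{1/2-\alpha}$, with the constant of Lemma 19. Then $J\ge2$.

Under $\mathbb P_0$ only one task appears, so with probability at least $0.9$ there are at most $2N$ label changes. Under $\mathbb P_\theta$ every block contains two $\lambda$-separated tasks, so every block without a mistake contains a label change. With probability at least $0.9$ there are then at least $R-N>2N$ changes.

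Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\ge0.8$ for every $\theta$, contradicting Lemma 19. Decreasing $c_\alpha$ by a constant factor gives the stated bound. ∎

### Proof of Theorem 7

The states are contexts $1,\dots,d$ and outcomes $+,-$. Only $+$ is rewarded, with reward $1$. Episodes start at $-$, and each outcome leads to a uniform context. In context $i$, action $a\in\{\pm1\}$ leads to $+$ with probability $(1+a\theta_i)/2$, and otherwise to $-$.

A pair consists of the *common* task $\theta=0$ and a *rare* task $\theta\in\{\pm1\}^d$. An episode amounts to $n$ samples $(i,\sigma)$ from $p_\theta$: the learner sees $i$, guesses $\sigma$, and then learns $\sigma$. Common episodes have no regret. In a rare episode, the regret is the expected number of wrong guesses.

**(a)** Call $\theta'\in\{\pm1\}^d$ consistent with an episode if $\sigma=\theta'_i$ for all its samples. Play a vector that is consistent with the largest number of past episodes.

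A fixed $\theta'$ is consistent with a common episode with probability $2^{-n}\le1/(4K^2)$. So, except with probability $2^d(K2^{-n})^d\le1/K$, every $\theta'$ is consistent with fewer than $d$ common episodes. Also, except with probability $de^{-2d}\le1/K$, every context occurs in at least $d$ of the first $16d^2$ rare episodes, by a Chernoff bound.

After these rare episodes, each $\theta'\ne\theta$ is inconsistent with at least $d$ of them, whereas $\theta$ is consistent with all. The learner then plays $\theta$. Its expected regret is at most $16d^2n+2n$.

**(b)** Apply Lemma 19 with $\gamma=\lambda=1$, $T=n$ and $R=\lfloor c_\alpha(K/b)^{1/2-\alpha}\rfloor$, which we may assume is positive. Given $\theta$ and $W_{j-1}$, the expected regret of the rare episode in block $j$ is a function $F_j(\theta,W_{j-1})\in[0,n]$.

Suppose $W_{j-1}$ has its null law, which is independent of $\theta$. Then a guess at a context not yet seen in the rare episode is wrong with probability $1/2$. Hence $\mathbb EF_j\ge\frac n2(1-n/d)\ge0.4n$. By Lemma 19, $\mathbb EF_j\ge0.2n$ under the true law. Sum over the $R$ blocks, and fix $\theta$ and a task sequence attaining at least the average. ∎

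### Proof of Theorem 9

Take $\beta=\alpha/2$ and an integer $C'>6c/\alpha$. Consider an instance of Conjecture 8, with $R=\lceil K^{1/2-\beta}\rceil$ planted rows and $\kappa=\lceil d^{1/2-\beta}\rceil$ planted columns. Put
$$S=2d+1,\quad\tilde D=4S,\quad\mu=\frac1{\ln K},\quad w=\lceil\ln^2K\rceil,\quad\lambda=\frac\mu8\sqrt{\frac\kappa{dw}} .$$
The supposed mistake bound $N$ is at most $d^{3c}K^{1/2-\alpha}=o(R)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

*Step 1: Gaussian entries.* Replace each $1$ by a draw from $\mathcal N(\mu,1)$. Replace each $0$, using rejection sampling, by a draw from the density proportional to $(2\phi(y)-\phi(y-\mu))_+$. The expression in parentheses is negative only if $y>(\ln2)/\mu$. A uniform bit therefore becomes $\mathcal N(0,1)$ up to total variation $e^{-\Omega(\ln^2K)}$.

Up to total variation $o(1)$, the rows are now independent given the planted sets. Ordinary rows are $\mathcal N(0,I)$ and planted rows are $\mathcal N(v,I)$, with $\|v\|_2=\mu\sqrt\kappa$.

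*Step 2: Rotation.* Apply one uniformly random rotation to all rows. Then $v$ is uniform on its sphere. With probability $1-o(1)$, at least half of its coordinates satisfy $|v_i|\ge\frac\mu2\sqrt{\kappa/d}$.

*Step 3: Cloning and signs.* Append $w-1$ fresh standard normals to each entry. Apply an orthogonal map that sends the first basis vector to $\mathbf 1/\sqrt w$, and take signs. Entry $i$ of a row now yields $w$ independent signs. Their mean is $0$ in an ordinary row and $\theta_i=2\Phi(v_i/\sqrt w)-1$ in a planted row. Since $2\Phi(x)-1\ge x/2$ on $[0,1]$, Step 2 gives $\|p_\theta-p_0\|\ge\lambda$.

*Step 4: Episodes.* Build a tape of length $H_0$ from each row. For each non-blank symbol, choose $i$ uniformly and use the next unused sign of entry $i$. The expected demand on an entry is
$$\frac{\gamma H_0}d\le\frac{128\,wS^{1/2-\alpha}}{\mu^2\kappa}=o(w).$$
By a Chernoff bound, some entry runs out with probability at most $Kd\,2^{-w}=o(1)$. Simulate the hub MDP episodes from these tapes, as in the proof of Theorem 6.

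Answer "planted" if more than $N$ episodes lack the most frequent label. Suppose the learner makes at most $N$ mistakes. Without a planted submatrix, at most $N$ episodes lack that label. With one, at least $R-N>N$ do. The test runs in polynomial time and succeeds with probability $0.9-o(1)$ in both cases, contradicting Conjecture 8. ∎

## Appendix C. Proofs of the upper bounds

We exclude polynomially many events, each of probability $O(e^{-L})$. The constant in $L$ makes their total as small as claimed. By Lemma 4, we may assume that all sample requests are served.

### Proof of Lemma 11

Fix $x=(x_1,\dots,x_{n+1})$ in the support of $p^{\otimes(n+1)}$, so that $Z(x)>0$. For $t\in[0,1)$, the map $\nu\mapsto(1-t)\nu+tp$ sends $\mathcal C$ into itself and scales volume by $(1-t)^r$. Therefore
$$\int_{\mathcal C}\prod_{i=1}^{n+1}\big((1-t)\nu(x_i)+tp(x_i)\big)\,d\nu\le(1-t)^{-r}Z(x),$$
with equality at $t=0$. Let $x_{-i}$ be $x$ without its $i$th term. Comparing derivatives at $t=0$ gives
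$$\sum_{i=1}^{n+1}\frac{p(x_i)Z(x_{-i})}{Z(x)}\le n+1+r .$$
Now draw $x$ from $p^{\otimes(n+1)}$. By symmetry, each summand has expectation $\mathbb E[p(x_{n+1})/q(x_{n+1})]=1+\mathbb E\chi^2(p\|q)$. ∎

### Proof of Lemma 13(a)

Write $p_m=P_m(s,a)$ and $\beta=\varepsilon/32$. Each call draws $\lceil L/\beta^2\rceil$ samples and stores their empirical distribution $\hat p$. Say that a call *deviates from $q$ on $B$* if $|\hat p(B)-q(B)|>\beta$.

Given the past, a call deviates from its true distribution on a fixed $B$ with probability at most $2e^{-2L}$. So, except with probability $2^S(2Ke^{-2L})^S\le e^{-L}$,

$$\text{for every }B,\text{ fewer than }S\text{ calls deviate from their true distribution on }B.\tag{2}$$

Call $q$ *supported* if there are $2MS$ past calls such that, for every $B$, fewer than $S$ of them deviate from $q$ on $B$. By (2), $p_m$ is supported once task $m$ has had $2MS$ calls.

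Conversely, let $q$ be supported. Some task $m$ accounts for at least $2S$ of the supporting calls. For each $B$, one of these deviates from neither $q$ nor $p_m$. Hence $\|q-p_m\|\le4\beta$.

Before drawing new samples, choose a maximal list of supported distributions that are pairwise more than $8\beta$ apart. It has at most $M$ elements. Consider the sets $\{x:q(x)>q'(x)\}$ for $q,q'$ in the list. Return the element that minimizes $\max_B|q(B)-\hat p(B)|$ over these sets, or anything if the list is empty.

Suppose the current task $m$ has had $2MS$ calls. Then some element $q^*$ is within $8\beta$ of $p_m$. Except with probability $2M^2e^{-2L}$, the new call deviates from $p_m$ on none of the sets. The score of $q^*$ is then at most $5\beta$, and so is the score of the returned $q$. Evaluating both on $\{q>q^*\}$ gives $\|q-q^*\|\le20\beta$. Hence $\|q-p_m\|\le28\beta<\varepsilon$. Each task therefore causes at most $2MS$ failures. ∎

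### Proof of Lemma 13(b) and (c)

Put $\xi=1/(2Sn_1)$. Say that a call is *settled* if its true distribution is within Euclidean distance $\xi$ of $U$.

*Step 1: Few recorded calls are unsettled.* Suppose $t$ calls have been recorded, $t_m$ of them from task $m$. Let $\Sigma=\sum_mt_mp_mp_m^\top$. The decision to record precedes the draw of $X$ and $Y$. Each entry of $\hat\Sigma-\Sigma$ is therefore a martingale in $t$ with increments bounded by $1$. Azuma's inequality gives
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le S\sqrt{2tL}\qquad\text{for all }t\le K.$$
Since $\Sigma$ has rank at most $M$, Weyl's inequality gives $v^\top\Sigma v\le2S\sqrt{2tL}$ for every unit vector $v\perp U$. Taking $v$ along the component of $p_m$ orthogonal to $U$, we find that an unsettled call of task $m$ requires
$$t_m\le3S\sqrt{tL}/\xi^2.\tag{3}$$

*Step 2: Computing a candidate.* The set $\mathcal C$ is an explicit polytope of dimension at most $M$. It lies in the unit ball. Within its affine hull, it contains the ball of radius $1/S$ around the uniform distribution. The posterior density is log-concave and easy to evaluate. Such a density can be sampled to total variation $\upsilon$ in time polynomial in the dimension, the size of its description and $\log(1/\upsilon)$ (Lovász and Vempala, 2006).

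Let $q$ be the exact Laplace estimate. Averaging $O(S^2L/\zeta^2)$ posterior samples gives a distribution $\hat q$ with $\|\hat q-q\|_\infty\le\zeta/S$, except with probability $e^{-L}$. The candidate is the distribution
$$q'=\frac{\hat q+(\zeta/S)\mathbf 1}{1+\zeta}\ \ge\ \frac q{1+\zeta}.$$

*Step 3: Settled calls have good candidates.* Let $u\in U$ satisfy $\|u-p\|_2\le\xi$. Then $u+\xi\mathbf 1\ge p$ entrywise, and its total mass is at most $1+2S\xi=1+1/n_1$. Its normalization $\tilde p$ lies in $\mathcal C$ and satisfies $p\le(1+1/n_1)\tilde p$. Thus $p^{\otimes n_1}\le e\,\tilde p^{\otimes n_1}$.

Lemma 11 now gives $\mathbb E\chi^2(\tilde p\|q)\le e\zeta$ for samples drawn from $p$. Since $1/n_1\le\zeta$,
$$\chi^2(p\|q')\le(1+\zeta)^3\big(1+\chi^2(\tilde p\|q)\big)-1 .$$
The right side is nonnegative and has expectation at most $8\zeta$. With probability at least $3/4$, it is at most $32\zeta=c_0\varepsilon^2$.

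Call a candidate *good* if $\chi^2(p\|q')\le c_0\varepsilon^2$. This implies $\|p-q'\|\le\varepsilon/3$. By Hoeffding's inequality, more than half of the candidates of a settled call are good, except with probability $e^{-L}$.

*Step 4: Without the filter.* In a settled call, any good candidate meets the selection rule. Any candidate meeting the rule is within $2\varepsilon/3$ of a good one, so the call does not fail. Every call is recorded. By (3), the number of unsettled calls is at most
$$M(3S\sqrt{KL}/\xi^2+1)=O(M^3S^3\sqrt{KL}/\varepsilon^4).$$

*Step 5: With the filter.* We may assume that all tests behave as in Fact 12. An accepted candidate is within $\varepsilon$ of $p$, so every failed call is recorded. A settled call has a good candidate, which is accepted, so every recorded call is unsettled.

Let $t\ge1$ be the final number of recorded calls. Applying (3) to the last recorded call of each task gives
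$$t\le M(3S\sqrt{tL}/\xi^2+1)\le4MS\sqrt{tL}/\xi^2 .$$
Hence $t\le16M^2S^2L/\xi^4=O(M^6S^6L/\varepsilon^8)$. ∎

### Proof of Lemma 14

Form the multigraph on $[M]$ with edges $u_jv_j$. It has no loops. Suppose it has a cycle of length at most $g$, counting parallel edges as a cycle of length two. Let $i$ be the smallest edge index on the cycle. Every other edge of the cycle has $d_i$-length at most $\tau$. The triangle inequality gives $d_i(u_i,v_i)\le(g-1)\tau$, a contradiction.

If $t\ge2M$, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. It has no cycle of length at most $g$. A ball of radius $g/2$ in it therefore has at least $1+3(2^{g/2}-1)>M$ vertices, which is impossible. ∎

### Proof of Lemma 15

By Hoeffding's inequality, we may assume that every signature is within $\eta$ of its true value in each coordinate. Call the period between consecutive conflicts an *epoch*. Within an epoch, different founders have different tasks, so there are at most $M$ groups. Two tasks that appear in the same group differ by at most $6\eta$ on every test in $\Gamma$.

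*Step 1: Conflicts.* A conflict involves two calls from the same group and epoch, and no call is involved in two conflicts. Call a conflict *genuine* if neither call failed. At most $E$ conflicts are not genuine.

In a genuine conflict, the new set $B$ has $q(B)-q'(B)>2\varepsilon$. Each of these two values is within $\varepsilon/2$ of the truth. The two tasks thus differ by more than $\varepsilon=g\cdot6\eta$ on the new test, and by at most $6\eta$ on the earlier ones. By Lemma 14, fewer than $2M$ genuine conflicts occur between resets of $\Gamma$.

Each reset is therefore preceded by more than $2M$ new conflicts that are not genuine. So there are at most $E/(2M)$ resets, at most $E+2M$ genuine conflicts, and at most $2E+2M$ conflicts in total.

*Step 2: Tables.* Call episode $k$ *accurate* if $\hat P^k$ has no empty slot and $\rho(\hat P^k,P^k)\le5\varepsilon$. In any other episode, some slot is empty or is more than $5\varepsilon$ from the truth. The probe hits such a slot with conditional probability at least $1/(SA)$.

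Each hit fills a slot, causes a conflict, or is a failed call. At most $MSA$ slots are filled per epoch, so there are at most $V$ hits. By a Chernoff bound, $N_0$ inaccurate episodes would produce more than $V$ hits, except with probability $e^{-L}$. Hence fewer than $N_0$ episodes are inaccurate.

*Step 3: The list $\mathcal W$.* Two accurate tables of the same task are within $10\varepsilon$, so accurate episodes append at most $M$ entries. Inaccurate episodes append $O(L)$ entries, except with probability $e^{-L}$. Thus $|\mathcal W|=O(M+L)$.

A trusted entry has been incremented by some accurate episode, so it is within $15\varepsilon$ of a task. This task is unique because $30\varepsilon<\lambda$, and we say that the entry *belongs* to it. Let $\varphi(m)$ be the position of the first entry belonging to $m$ to become trusted, or a distinct unused integer if there is none. The map $\varphi$ is injective.

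*Step 4: Labels.* In an accurate episode, $\hat P^k$ is within $20\varepsilon=\lambda/4$ of the trusted entries that belong to $m^k$. It is at least $3\lambda/4$ from all other trusted entries. So the label is $\varphi(m^k)$ whenever a trusted entry belongs to $m^k$.

Every other accurate episode does one of two things.

- It increments an entry that remains untrusted. This happens at most $|\mathcal W|N_0$ times.
- It matches no entry and appends its table with probability $1/N_0$. At most $M$ such appends occur. By a Chernoff bound, this case arises $O((M+L)N_0)$ times, except with probability $e^{-L}$.

Adding the inaccurate episodes gives $\mathrm{Err}=O((M+L)N_0)$, which is the stated bound. ∎

### Proof of Theorem 16

**(a)–(c)** Run Algorithm 2 with the corresponding estimator of Lemma 13. The mistake bounds follow from Lemma 15.

A signature uses $O(ML/\eta^2)=\tilde O(M/\lambda^2)$ samples, and a probe uses the number in Lemma 13. Lemma 4 converts these counts into the stated horizons. In (a), when $A<M$, we instead compute the signature from $\lceil L/\eta^2\rceil$ samples of every pair. This takes $\tilde O(\tilde DA/\lambda^2)$ steps.

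In (b) and (c), the learner stores $SA$ matrices of size $S\times S$, fewer than $4M$ tests, at most $M$ groups, and $O(M+L)$ models with counters. It gives up if these limits are exceeded, which happens only on the excluded events. Every step takes polynomial time, so the learner is efficient.

**(d)** In each episode, collect $O(Ln_c)$ samples from every pair, with $n_c$ as in the proof of Lemma 5(b). By Lemma 4, this takes $O(\tilde DALn_c)$ steps. Keep the samples of the first episode with each label. Compare the current episode with each stored one at every pair, using the test of Chan et al. (2014) amplified to error $e^{-L}$. Reuse a label if all its tests accept, and otherwise open a new one.

To handle an adaptive adversary, draw the samples for every episode, task and pair in advance. A union bound covers all $K^2M^2SA$ possible comparisons. Two episodes of the same task then pass every test. Two episodes of different tasks fail at a pair where the tasks differ by at least $\lambda$. Hence $\mathrm{Err}=0$, and at most $M$ episodes are stored. ∎
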